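# Interior point continuous trajectories with unequal exponents can have exponential average curvature

Claude

*Autonomous unpublished manuscript*

Qian, Liao and Sun proved that trajectories based on the centering condition $x_i^{\gamma_1}z_i^{\gamma_2}=\mu w_i$ converge without strict complementarity or analyticity when $\gamma_1<\gamma_2$. We show that unequal exponents lose the good average behavior of the classical central path. Fix a convex quadratic program in $n$ variables and reverse each sign constraint independently with probability $1/2$. For $\gamma_1=\gamma_2$, the expected total curvature of the primal-dual central path is at most $\pi(n-1)$. For any fixed $\gamma_1\ne\gamma_2$, all large $n$ and any weights, we construct a quadratic program whose path has total curvature $2^{\Omega(n/\ln n)}$ with probability at least $1-1/n$. We also construct linear programs with $n=5k+3$ and expected total curvature $\Omega((33/32)^k/k)$, however close the two exponents are. If the weights may be chosen, the first construction works for every smooth separable barrier except the logarithm plus a multiple of the square.

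**Keywords:** continuous trajectory, interior point method, total curvature, average-case lower bound, barrier function

**AMS Subject Classification:** 90C05, 90C20, 90C51, 90C60

## 1. Introduction

We work with the convex quadratic program

$$\min\ f(x)=\tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge0, \tag{P}$$

where $Q$ is symmetric positive semidefinite and $A\in R^{m\times n}$ has rank $m$, $0\le m<n$. Linear programming is the case $Q=0$. For $\gamma_1,\gamma_2>0$ and positive weights $w$, the weighted central path is defined for $\mu>0$ by

$$A^Ty+z=\nabla f(x),\quad Ax=b,\quad x_i^{\gamma_1}z_i^{\gamma_2}=\mu w_i,\quad x,z>0. \tag{1}$$

The limiting behavior for $\gamma_1=\gamma_2$ is classical; see Adler and Monteiro [2] for linear objectives and Monteiro and Zhou [3] for analytic ones. Ill-behaved central paths were constructed by Gilbert *et al.* [4] and by Bolte and Pauwels [5].

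Qian, Liao and Sun [1] studied three continuous trajectories with general exponents. Their path-following trajectory and their central path family trace (1) when started on it, and their affine scaling trajectory always has the form (1) [1, Theorems 2.8, 3.3 and 4.2]. For $\gamma_1<\gamma_2$ they proved convergence without strict complementarity or analyticity, and they proposed the trajectories as a basis for algorithms.

For that purpose one would like to strengthen convergence to a bound on how much the trajectory turns. No polynomial bound holds in the worst case, even for $\gamma_1=\gamma_2$, by Allamigeon *et al.* [6]; see [7] for iteration bounds with general self-concordant barriers. The classical path does behave well on average. Dedieu, Malajovich and Shub [8] averaged its total curvature over the directions of the inequalities of a linear program and obtained a bound linear in the dimension. De Loera *et al.* [9] refined this bound by means of matroids. We are not aware of an earlier average bound, upper or lower, for $\gamma_1\neq\gamma_2$.

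We show that the average bound fails exponentially whenever $\gamma_1\ne\gamma_2$. For quadratic programs it can fail for almost all directions of the inequalities. The lower bounds also apply to the number of segments of a polygonal line that follows the path within a given multiplicative factor. They apply to all three trajectories of [1] when these are started on (1) with $\mu$ large enough. We place no restriction on the magnitudes of the data.

Both constructions come from the classical characterization of conics by the collinearity of the midpoints of parallel chords. We also borrow three general ideas: doubling oscillations by repeated folding, from Klee and Minty [10]; combining many unreliable elements, from von Neumann [11]; and assembling real solutions at separated scales, from Viro [12].

Below, $\langle\cdot\rangle$ denotes linear span, and scalar functions act on vectors componentwise. The symbols $\mathbb E$ and $\Pr$ refer to a uniformly distributed $\epsilon\in\{-1,1\}^n$. By *persistence* we mean the following form of the implicit function theorem. If square systems converge locally in $C^1$ to a system with a nonsingular solution, then they eventually have nonsingular solutions converging to it.

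Section 2 sets up the model and proves the upper bound in the logarithmic case. The lower bounds for quadratic and linear programs are proved in Sections 3 and 4. Section 5 closes with some open cases.

## 2. The weighted central path under sign changes

A *kernel* is a function $\theta\in C^2(0,\infty)$ with $\theta''>0$ and $\theta'(0+)=-\infty$. Let $\phi$ be the odd extension of $-\theta'$ to $R\setminus\{0\}$. For weights $\omega>0$, a sign vector $\epsilon$ and $\nu>0$, consider

$$A^Ty+z=\nabla f(x),\quad Ax=b,\quad z_i=\nu\omega_i\phi(x_i),\quad \epsilon_ix_i>0. \tag{2}$$

This is the optimality system of $f(x)+\nu\sum_i\omega_i\theta(|x_i|)$ for problem (P) with the constraints $\epsilon_ix_i\geq0$. System (1) corresponds to the *power kernel*

$$\phi(s)=\operatorname{sgn}(s)|s|^{-r},\qquad r=\gamma_1/\gamma_2,\quad \nu=\mu^{1/\gamma_2},\quad \omega_i=w_i^{1/\gamma_2}.$$

Call $\epsilon$ *admissible* if (2) is solvable for every $\nu>0$.

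### 2.1. Properties of the weighted central path

**LEMMA 2.1**

(i) *For given $\epsilon$ and $\nu$, system (2) has at most one solution, and its Jacobian there is nonsingular.*

(ii) *If $m=0$ and $Q$ is positive definite, every $\epsilon$ is admissible. For a power kernel, $\epsilon$ is admissible as soon as (2) is solvable for one $\nu$.*

(iii) *For a power kernel, the substitution $(x_i,z_i)\mapsto(d_ix_i,z_i/d_i)$, $d_i>0$, changes $\omega_i$ into $\omega_id_i^{r-1}$. For $r\ne1$, any positive weights can be obtained in this way.*

*Proof.* Uniqueness follows from strict convexity. A null vector of the Jacobian satisfies

$$0\le dx^TQ\,dx=dx^Tdz=\nu\sum_i\omega_i\phi'(x_i)\,dx_i^2 .$$

Since $\phi'<0$, we get $dx=0$, and then $dz=0$ and $dy=0$.

In both cases of (ii), the barrier objective is coercive on the feasible set. In the first case this holds because $\theta$ has an affine minorant. In the second, a solution $(x^0,y^0,z^0)$ gives $f(x)\ge\text{const}+\sum_i|z_i^0||x_i|$, while $\theta(s)/s\to0$ as $s\to\infty$. The minimizer has no zero component because $\theta'(0+)=-\infty$. Part (iii) is a direct computation. □

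For admissible $\epsilon$, let $\mathcal K(\epsilon)$ be the total curvature of $\nu\mapsto(x(\nu),z(\nu))$. This is the supremum of the sums of turning angles of inscribed polygons, and it agrees with the usual integral for regular $C^2$ curves [13].

Let $\rho>1$. We say that $\nu_0<\dots<\nu_N$ form a *$\rho$-zigzag with $N$ legs* if

- consecutive edges of the polygon with vertices $(x(\nu_j),z(\nu_j))$ have negative inner products, and
- the ratios $x_n(\nu_j)/x_n(\nu_{j-1})$ are alternately above $\rho^2$ and below $\rho^{-2}$, starting with either.

Let $N_\rho(\epsilon)$ be the supremum of such $N$. For inadmissible $\epsilon$, put $\mathcal K(\epsilon)=N_\rho(\epsilon)=0$.

**LEMMA 2.2** *We have $\mathcal K\ge\frac\pi2(N_\rho-1)$. Moreover, given a $\rho$-zigzag with $N$ legs, any polygonal line that visits, in order, points $\hat x^0,\dots,\hat x^N$ with $\rho^{-1}\le \hat x^j_i/x_i(\nu_j)\le\rho$ has at least $N$ segments.*

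*Proof.* Each of the $N-1$ turning angles of the zigzag exceeds $\pi/2$. The numbers $\hat x_n^j$ alternately increase and decrease, whereas the last coordinate is monotone on a segment. □

### 2.2. Average curvature for the logarithmic kernel

Call $\theta$ *exceptional* if

$$\theta(s)=-\kappa_1\ln s+\tfrac12\kappa_2s^2+\text{const},\qquad \kappa_1>0,\ \kappa_2\ge0.$$

A power kernel is exceptional exactly when $\gamma_1=\gamma_2$. The next theorem applies the method of [8] to our setting and serves as the benchmark.

**THEOREM 2.3** *For an exceptional kernel, every problem (P) and all weights satisfy $\mathbb E\mathcal K\le\pi n^2$. If $\kappa_2=0$, then $\mathbb E\mathcal K\le\pi(n-1)$.*

*Proof.* The pairs $(x,z)$ allowed by the linear equations in (2) form an affine space of dimension $n$. Let $u$ denote coordinates on it. The paths of all sign vectors satisfy the same equations

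$$F_i(u,\nu):=x_iz_i-\nu\omega_i(\kappa_1-\kappa_2x_i^2)=0,\qquad i=1,\dots,n,$$

and $D_uF$ is nonsingular along them. If $\dot u=0$ at some point, then $\phi(x)=0$ there and the path is constant. We ignore such paths.

By the integral geometry formula [8, Theorem 4.1], $\mathcal K(\epsilon)$ is $\pi$ times the mean number of zeros of $v^T(\dot x,\dot z)$, with $v$ uniform on the unit sphere. Write this function as $\bar v^T\dot u$. Along a path,

$$\Delta:=\det\begin{pmatrix}D_uF&\partial_\nu F\\ \bar v^T&0\end{pmatrix}=(\det D_uF)\,\bar v^T\dot u .$$

For almost every $v$, this analytic function vanishes identically on none of the paths. Its zeros are then isolated complex solutions of $F=0$, $\Delta=0$.

If $\kappa_2=0$, then $\deg F_i\le2$ and $\deg\Delta\le n-1$. Bézout's theorem allows at most $2^n(n-1)$ isolated solutions. In general, the bidegrees in $(u,\nu)$ are at most $(2,1)$ and $(n+1,n-1)$. The multihomogeneous Bézout theorem [8, Theorem 5.1] gives the bound

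$$2^n(n-1)+2^{n-1}n(n+1)\le2^nn^2.$$

Multiplying by $\pi2^{-n}$ finishes the proof. □

### 2.3. From sign changes to zigzags

For the lower bounds it suffices to make some affine function change sign many times.

**LEMMA 2.4** *Let $h$ be affine and $\rho>1$. Suppose that, for each $\epsilon$ in a set of admissible sign vectors, $h(x(\nu))$ takes nonzero values of alternating signs at points $\nu_0<\dots<\nu_{N(\epsilon)}$.*

(i) *If $m=0$ and $Q$ is positive definite, there is a weighted problem of the same kind with one more variable such that $N_\rho(\epsilon,\pm1)\ge N(\epsilon)$ for all these $\epsilon$.*

(ii) *For a linear program and a power kernel, there is a weighted linear program with two more variables such that $N_\rho(\epsilon,1,1)\ge N(\epsilon)$ for all these $\epsilon$.*

(iii) *For a power kernel with $r\neq1$, all weights of the new problem in (i) or (ii) can be prescribed.*

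*Proof.* Proof of (i). Add a variable $\xi$ with weight $\delta$, and add $\frac\delta2(\xi-\Lambda h(x))^2$ to $f$. The old equations change by terms with a factor $\delta$. The new equation, divided by $\delta$, is

$$\xi-\nu\phi(\xi)=\Lambda h(x). \tag{3}$$

It has exactly one root of each sign. At $\delta=0$ the full Jacobian is block triangular and nonsingular. Apply persistence and uniqueness at each of the finitely many pairs $(\epsilon,\nu_j)$. As $\delta\to0$, the old coordinates tend to their old values, $\xi$ tends to the root of (3) with the required sign, and its dual coordinate tends to $0$.

For either sign of $\xi$, the absolute values of these roots tend alternately to $0$ and $\infty$ as $\Lambda\to\infty$. The old values do not depend on $\Lambda$. Taking $\Lambda$ large and then $\delta$ small gives the zigzags.

Proof of (ii). Add variables $\xi_1,\xi_2$ with weights $\delta$, cost $\delta(\xi_1+\xi_2)$ and constraint $\xi_1-\xi_2=\Lambda h(x)$. Write the new multiplier as $\delta\eta$. The new equations are

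$$\nu\phi(\xi_1)=1-\eta,\qquad \nu\phi(\xi_2)=1+\eta,\qquad \xi_1-\xi_2=\Lambda h(x).$$

They have a unique solution with $\xi_1,\xi_2>0$, and it is nonsingular. If $h(x)>0$ and $\Lambda\to\infty$, then $\xi_1\to\infty$, $\nu\phi(\xi_1)\to0$ and $\nu\phi(\xi_2)\to2$. If $h(x)<0$, the two indices exchange roles. We conclude as in (i).

Proof of (iii). Take $\Lambda$ so large that, for each new variable $\xi$, the limiting values of both $\xi$ and $\nu\phi(\xi)$ alternately increase and decrease. Rescale to the prescribed weights by Lemma 2.1(iii). This preserves ratios, and the old coordinates stay bounded as $\delta\to0$. Up to positive constants, the new coordinates become

$$d\,\xi\quad\text{and}\quad d^{-r}\nu\phi(\xi),\qquad d=\delta^{1/(1-r)}.$$

Both contribute negatively to the inner product of consecutive edges, and one of $d$, $d^{-r}$ tends to $\infty$. Hence these inner products are negative for small $\delta$. □

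## 3. The lower bound for convex quadratic programming

In this section the kernel is arbitrary. We average many variables with random signs, so that their mean is nearly deterministic.

### 3.1. Properties of the mean response

Let $S(t,\nu)$ be the positive root of $s-\nu\phi(s)=t$. The negative root is $-S(-t,\nu)$. Thus the two roots are $g\pm\tilde g$, where

$$g(t,\nu)=\frac{S(t,\nu)-S(-t,\nu)}2,\qquad \tilde g(t,\nu)=\frac{S(t,\nu)+S(-t,\nu)}2 .$$

These functions are continuous. As $\nu\to0$, we have $S(t,\nu)\to\max(t,0)$, and hence $g(t,\nu)\to t/2$. For the logarithmic kernel, $g(t,\nu)=t/2$ identically.

**LEMMA 3.1** *If $g(\cdot,\nu)$ is affine for every $\nu>0$, then the kernel is exceptional.*

*Proof.* The function $g(\cdot,\nu)$ is odd and strictly increasing, so $t=2\lambda g(t,\nu)$ for some $\lambda=\lambda(\nu)>0$. With $s=S(t,\nu)$ and $s'=S(-t,\nu)$, this gives

$$\nu\phi(s)=(1-\lambda)s+\lambda s',\qquad \nu\phi(s')=(1-\lambda)s'+\lambda s .$$

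Let $t\to\infty$, so that $s\to\infty$ and $s'\to0$. We find

$$(\lambda-1)/\nu=-\lim_{s\to\infty}\phi(s)/s=:\kappa_2.$$

This number does not depend on $\nu$, and it is nonnegative because $\phi$ decreases. Therefore

$$s\big(\phi(s)+\kappa_2s\big)=\lambda ss'/\nu=s'\big(\phi(s')+\kappa_2s'\big).$$

Every pair $s,s'>0$ with $\phi(s)+\phi(s')>0$ occurs here: take $\nu=(s+s')/(\phi(s)+\phi(s'))$ and $t=s-\nu\phi(s)$. Since $\phi(0+)=\infty$, any two values of $s$ have a common partner $s'$. Thus $s(\phi(s)+\kappa_2s)$ is a positive constant $\kappa_1$. □

### 3.2. Construction of the quadratic programs

Let the kernel be non-exceptional. By Lemma 3.1, there are $\alpha,\beta$ and $\nu^*>0$ such that

$$\Gamma(\nu):=g(\beta+\alpha,\nu)+g(\beta-\alpha,\nu)-2g(\beta,\nu)$$

is nonzero at $\nu^*$. Since $\Gamma(0+)=0$, we may take $\nu^*$ to be the smallest point at which $\Gamma$ has this value. Put

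$$G(t,\nu)=\tfrac12\big[g(\beta+\alpha t,\nu)+g(\beta-\alpha t,\nu)\big].$$

Then $G(1,\nu^*)=G(-1,\nu^*)\ne G(0,\nu^*)$. So there are an affine function $L$ and an interval $I=[\nu_*,\nu^*]$, $0<\nu_*<\nu^*$, with

$$L(G(0,\nu))\ge3,\qquad L(G(\pm1,\nu))\le-3\qquad(\nu\in I). \tag{4}$$

Because $\Gamma(\nu_*)\ne\Gamma(\nu^*)$, there are $\beta_0\in\{\beta,\beta\pm\alpha\}$ and an affine function $L_0$ with

$$L_0(g(\beta_0,\nu_*))=-3,\qquad L_0(g(\beta_0,\nu^*))=3. \tag{5}$$

Choose $\tau>0$ such that

$$\tau\,\max(|L'|,|L_0'|)\,\tilde g(t,\nu)\le1\qquad(t\in\{\beta,\beta\pm\alpha\},\ \nu\in I). \tag{6}$$

All these choices depend only on the kernel.

Given integers $k,M\geq1$, take layers $l=0,\dots,k$. Layer $l$ consists of two groups of variables, $x_{l,i}^+$ and $x_{l,i}^-$, $i=1,\dots,M$. Let $\bar x_l$ be the mean of its $2M$ variables. Define

$$h_0=L_0(\bar x_0),\quad t_0^\pm=\beta_0,\qquad\quad h_l=L(\bar x_l),\quad t_l^\pm=\beta\pm\alpha h_{l-1}\quad(l\ge1).$$

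Give layer $l$ the weight $\delta^l$, take $m=0$, and set

$$f(x)=\frac12\sum_{l=0}^k\delta^l\sum_{\pm}\sum_{i=1}^M\big(x_{l,i}^\pm-t_l^\pm\big)^2. \tag{7}$$

The expressions being squared form a unit triangular affine system, so the Hessian is positive definite. Call $\epsilon$ *balanced* if its mean over each of the $2(k+1)$ groups lies in $[-\tau,\tau]$.

**LEMMA 3.2** *For small $\delta>0$ and every balanced $\epsilon$, the function $h_k$ takes nonzero values of alternating signs at $2^k+1$ successive points of the path.*

*Proof.* Divide the equations of layer $l$ by $\delta^l$ and let $\delta\to0$. The limit system is

$$x_{l,i}^\pm-\nu\phi(x_{l,i}^\pm)=t_l^\pm .$$

It is solved layer by layer. The solution is continuous in $\nu$, and its Jacobian is triangular and nonsingular. The mean of a group equals $g(t_l^\pm,\nu)+\bar\epsilon\,\tilde g(t_l^\pm,\nu)$, where $\bar\epsilon$ is the mean sign of that group.

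By (5) and (6), the limit solution has $h_0\le-2$ at $\nu_*$ and $h_0\ge2$ at $\nu^*$. By (4) and (6), for $\nu\in I$,

$$h_{l-1}=0\ \Rightarrow\ h_l\ge2,\qquad\quad h_{l-1}=\pm1\ \Rightarrow\ h_l\le-2 .$$

During a passage of $h_{l-1}$ between $-2$ and $2$, it takes the values $-1,0,1$ in this order or the reverse. So $h_l$ makes at least two such passages in the same interval. By induction, $h_k$ is alternately at most $-2$ and at least $2$ at $2^k+1$ points. Only finitely many pairs $(\epsilon,\nu)$ are involved, so persistence preserves these signs for small $\delta$. □

### 3.3. Curvature for almost all sign vectors

**THEOREM 3.3** *For every non-exceptional kernel there are constants $C$ and $n_0$ such that the following holds for all $n\ge n_0$ and $\rho>1$.*

(i) *There are a strictly convex problem (P) in $n$ variables with $m=0$, and weights, for which*

$$\Pr\big[N_\rho\ge2^{\,n/(C\ln n)}\big]\ge1-1/n .$$

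(ii) *There are such a problem and weights for which $\mathbb EN_\rho\ge2^{\,n/C}$.*

*For the paths (1) with $\gamma_1\ne\gamma_2$, the weights $w$ can be prescribed in both parts. In all cases $\mathcal K\ge\frac\pi2(N_\rho-1)$.*

*Proof.* Given $M$, let $k=\lfloor(n-1)/(2M)\rfloor-1$. Pad (7) to $n-1$ variables with separate terms $x_i^2/2$. Lemmas 3.2 and 2.4 give a problem in $n$ variables with $N_\rho\ge2^k$ whenever the signs in the layers are balanced.

By Hoeffding's inequality [14], the mean sign of a group lies outside $[-\tau,\tau]$ with probability at most $p_M=2e^{-M\tau^2/2}$. The groups are independent.

For (i), take $M=\lceil6\tau^{-2}\ln n\rceil$. There are at most $n$ groups, so the failure probability is at most $2n^{-2}\le1/n$. Also $k\geq n/(C\ln n)$ for suitable $C$ and large $n$.

For (ii), fix $M$ with $p_M\le1/8$. Then $\mathbb EN_\rho\ge2^k(3/4)^{k+1}$, and $k$ grows linearly in $n$. □

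Together with Theorem 2.3, this gives a complete classification.

**COROLLARY 3.4** *For a given kernel, the supremum of $\mathbb E\mathcal K$ over all problems (P) in $n$ variables and all weights is at most $\pi n^2$ if the kernel is exceptional. Otherwise it is at least $2^{\Omega(n)}$.*

## 4. The lower bound for linear programming

The quadratic terms made every sign vector admissible in Section 3. For linear programs we instead count the crossings of a hyperplane over all sign vectors together. Throughout this section, $\phi(s)=\operatorname{sgn}(s)|s|^{-r}$ with $r\ne1$.

### 4.1. Properties of signed power systems

For subspaces $U,V\subset R^n$ of dimensions $l-1$ and $l$, consider

$$x\perp U,\qquad \phi(x)\in V,\qquad x\in(R\setminus\{0\})^n. \tag{8}$$

Solutions are counted up to nonzero scalar multiples. A solution is *regular* if the Jacobian of these $n-1$ equations has full rank. Equivalently, the only vectors $d\perp U$ with $\operatorname{diag}(\phi'(x))d\in V$ are the multiples of $x$. Regular solutions persist under small changes of $U$ and $V$.

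**LEMMA 4.1** *If $U\subset V$ and all Plücker coordinates of $U$ and $V$ are nonzero, then (8) has at least $\binom{n-1}{l-1}$ regular solutions.*

*Proof.* Write $V=U+\langle v\rangle$. The coordinate hyperplanes cut a simple arrangement on the affine space $\{x\perp U,\ v^Tx=1\}$, which has dimension $n-l$. Such an arrangement has $\binom{n-1}{n-l}$ bounded cells [15]. In each of them, $\sum_i\theta(|x_i|)$ has an interior minimizer $x$, and this point solves (8).

Let $d\perp U$ and $\operatorname{diag}(\phi'(x))d\in V$. After subtracting a multiple of $x$, we have $d\perp V$. Then $\sum_i\phi'(x_i)d_i^2=0$, so $d=0$. □

For $n=5$ and $l=3$ this count is six. The next two lemmas produce eight solutions when $U$ and $V$ merely have a line in common.

**LEMMA 4.2** *There are $\alpha>1/2$, $\alpha\ne1$, and $\beta$ such that the system*

$$x_i+\phi(x_i)=\alpha(x_1+x_2)+\beta,\qquad i=1,2, \tag{9}$$

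*has at least six nonsingular solutions.*

*Proof.* Let $\psi(s)=s+\phi(s)$. For large $\lambda$, the equation $\psi(s)=\lambda$ has two positive roots $s_-\sim\lambda^{-1/r}$ and $s_+\sim\lambda$, both analytic in $\lambda$. The function

$$q(\lambda)=s_-+s_+-\lambda=s_--s_+^{-r}$$

tends to zero. It is eventually nonzero because $r\ne1/r$, so it is not affine. By analyticity, there is $\lambda_0$ with $0<|q'(\lambda_0)|<1$ and $q''(\lambda_0)\ne0$.

Put $\alpha=1/(1+q'(\lambda_0))$. Then $\chi(\lambda)=\lambda-\alpha(s_-+s_+)$ has a nondegenerate critical point at $\lambda_0$. For all $\beta$ in some open interval, $\chi(\lambda)=\beta$ has two simple roots. Each root gives the solutions $(s_-,s_+)$ and $(s_+,s_-)$ of (9), with Jacobian determinant $\psi'(s_-)\psi'(s_+)\chi'(\lambda)\ne0$.

The equation $\phi(s)-(2\alpha-1)s=\beta$ has one root of each sign. These give two more solutions $(s,s)$, with determinant $\psi'(s)(\psi'(s)-2\alpha)$. Here $\psi'<1<2\alpha$, and $\psi'$ has only two zeros. So these solutions are nonsingular once two values of $\beta$ are excluded. □

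**LEMMA 4.3** *There is a $5\times5$ matrix $(v_1,\dots,v_5)$ with all minors nonzero such that (8) has at least eight regular solutions for $U=\langle v_1,v_4\rangle$ and $V=\langle v_1,v_2,v_3\rangle$.*

*Proof.* Take $\alpha,\beta$ from Lemma 4.2, and let $\ell_i=\alpha(x_1+x_2)+\beta x_5-x_i$. For $\delta>0$ and $\kappa\geq0$, define

$$U^\perp=\{x:\ x_3=x_5-\delta\ell_1,\ \ x_4=x_5-\delta\ell_2\},$$

$$V=\{z:\ r\delta z_1+\kappa z_2=z_3-z_5,\ \ \kappa z_1+r\delta z_2=z_4-z_5\}.$$

We work in the plane $U^\perp\cap\{x_5=1\}$. For $\kappa=0$, system (8) reads

$$\phi(x_i)=\frac{\phi(1-\delta\ell_i)-1}{r\delta},\qquad i=1,2 .$$

As $\delta\to0$, this converges locally in $C^1$ to (9). So there are six regular solutions for small $\delta$, and they persist for small $\kappa>0$.

At the point of the plane where $x_1=x_3=0$, we have $x_4=\delta x_2=(1-\beta\delta)/\alpha$. The value $H$ of $\phi(x_4)-1-r\delta\phi(x_2)$ at this point tends to $\alpha^r-1\ne0$ as $\delta\to0$. Fix a small $\delta$ with $H\neq0$ and $\beta\delta<1$.

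Use $(x_1,x_3)=\kappa^{1/r}(\xi_1,\xi_3)$ as coordinates on the plane, and multiply the first equation of $V$ by $\kappa$. As $\kappa\to0$, the system converges to

$$r\delta\phi(\xi_1)=\phi(\xi_3),\qquad \phi(\xi_1)=H .$$

This has a nonsingular solution. It yields a seventh regular solution, which tends to the point $x_1=x_3=0$. By symmetry, an eighth tends to the point $x_2=x_4=0$. Fix a small $\kappa>0$.

The vectors

$$u=\big(\delta(2\alpha-1),\ \delta(2\alpha-1),\ 1,\ 1,\ 2\beta\delta-2\big)\in U,\qquad v=\Big(\tfrac2{r\delta+\kappa},\ \tfrac2{r\delta+\kappa},\ 1,\ 1,\ -1\Big)\in V$$

have the same signs. As $r\ne1$, there is a positive diagonal matrix $D$ with $Du=D^rv$. The substitution $x=Dx'$ replaces $(U,V)$ by $(DU,D^rV)$, and these subspaces share $v_1=Du$. Complete $v_1$ to bases of both and choose any $v_5$. A small perturbation of the five vectors makes all minors nonzero and keeps the eight solutions. □

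### 4.2. Multiplication of solutions

For a sequence $a_0,a_1,\dots$ in $R^n$ and $p\le q$, the *window* $[p,q]$ is the system

$$\phi(x)=\sum_{i=p}^q\eta_ia_i,\qquad a_i^Tx=0\quad(p+2\le i\le q+1). \tag{10}$$

Its solutions are counted up to the scaling $(x,\eta)\mapsto(\lambda x,\phi(\lambda)\eta)$, $\lambda\neq0$.

A solution is *regular* if the Jacobian in $(x,\eta)$ has full row rank. This means that both lists of vectors in (10) are linearly independent and that $x$ is a regular solution of (8) for

$$U=\langle a_{p+2},\dots,a_{q+1}\rangle,\qquad V=\langle a_p,\dots,a_q\rangle .$$

The null space of the Jacobian is then spanned by $(x,-r\eta)$. Consequently, fixing a nonzero $\eta_i$, or a nonzero linear form in $x$, gives a nonsingular square system.

A regular solution is *good* if $\eta_p$, $\eta_q$, $a_{p+1}^Tx$ and $a_{q+2}^Tx$ are all nonzero.

**LEMMA 4.4** *Finitely many regular solutions of windows can be made good by an arbitrarily small change of the sequence.*

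*Proof.* The conditions are open, so we may treat them one at a time. The vector $a_{q+2}$ does not occur in (10) and can be changed freely. If $p=q$, the same holds for $a_{p+1}$, and $\eta_p\neq0$ automatically.

If $p<q$, then

$$0<x^T\phi(x)=\eta_pa_p^Tx+\eta_{p+1}a_{p+1}^Tx.$$

Replacing $a_{p+1}$ by $a_{p+1}+ta_p$ preserves $U$ and $V$. It changes $\eta_p$ into $\eta_p-t\eta_{p+1}$ and $a_{p+1}^Tx$ into $a_{p+1}^Tx+ta_p^Tx$. Both are nonzero for small $t\ne0$. Finally, replacing $a_p$ by $a_p+t'a_q$ preserves $U$ and $V$ and changes $\eta_q$ into $\eta_q-t'\eta_p$. □

**LEMMA 4.5** *Let $P\geq0$ and $p_0\in\{0,1,2,3\}$. There is a sequence $(u_i)$ in $R^5$ such that, for each $p\le P$, the windows $[p,q]$ with $p\le q\le p+4$ have together at least $16$ good solutions. They have at least $18$ if $p\equiv p_0\pmod4$.*

*Proof.* Mark the indices $i\equiv p_0+3\pmod 4$. With $v_1,\dots,v_5$ from Lemma 4.3 and algebraically independent numbers $\lambda_{ij}$, put

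$$u_i=\sum_{j=1}^5\lambda_{ij}\,\kappa^{e_{ij}}v_j,\qquad (e_{i1},\dots,e_{i5})=\begin{cases}(0,2,3,4,5),&i\text{ unmarked},\\(0,2,3,1,5),&i\text{ marked}.\end{cases}$$

Let $I$ be a set of $l\le5$ indices. The minor of $(\lambda_{ij}\kappa^{e_{ij}})$ with rows $I$ and columns $B$ has order exactly $\sum_{j\in B}\min_{i\in I}e_{ij}$ in $\kappa$. Indeed, only one column has varying exponents, and no cancellation can occur.

Hence, as $\kappa\to0$, the space $\langle u_i:i\in I\rangle$ tends to the span of the first $l$ vectors of

- $(v_1,v_2,v_3,v_4,v_5)$, if $I$ contains no marked index;
- $(v_1,v_4,v_2,v_3,v_5)$, otherwise.

Consider a window with $l=q-p+1$. The two lists show that the limit of $U$ lies in the limit of $V$, except when $l=3$ and $p+3$ is marked. In that case the limits are the subspaces of Lemma 4.3. For small $\kappa$, Lemmas 4.1 and 4.3 therefore give $1+4+6+4+1$ regular solutions, with $6$ replaced by $8$ when $p\equiv p_0$. Lemma 4.4 makes them good. □

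To join two sequences, we use the function $E(s)=\operatorname{sgn}(1-r)\,r^{-2s/3}$. It is strictly increasing and satisfies $rE(s)=E(s-\frac32)$.

**LEMMA 4.6** *Let $(a_i)$ and $(u_i)$ be sequences, and put $\hat a_i=(a_i,T^{E(i)}u_i)$. Take finitely many distinct pairs, each consisting of a good solution of a window $[0,j]$ of $(a_i)$ and a good solution of a window $[p,q]$ of $(u_i)$ with $p\in\{j,j+1\}$. For large $T$, each pair yields a regular solution of the window $[0,q]$ of $(\hat a_i)$, and these solutions are distinct.*

*Proof.* Let $s=j+\frac32$ if $p=j$, and $s=j+2$ if $p=j+1$. Put $s'=s-\frac32$. In the window $[0,q]$ of $(\hat a_i)$, substitute

$$\hat x=(x,\,T^{-E(s)}\xi),\qquad \eta_i=T^{E(s')-E(i)}\zeta_i\quad(i>j).$$

Since $rE(s)=E(s')$, the equations become

$$\begin{aligned}
\phi(x)&=\sum_{i=0}^j\eta_ia_i+\sum_{i=j+1}^qT^{E(s')-E(i)}\zeta_ia_i,\\
0&=a_i^Tx+T^{E(i)-E(s)}u_i^T\xi &&(2\le i\le j+1),\\
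\phi(\xi)&=\sum_{i=0}^jT^{E(i)-E(s')}\eta_iu_i+\sum_{i=j+1}^q\zeta_iu_i,\\
0&=T^{E(s)-E(i)}a_i^Tx+u_i^T\xi&&(j+2\le i\le q+1).
\end{aligned}$$

We have $j\le s'<j+1<s\le j+2$, so every exponent of $T$ is nonpositive. Let $T\to\infty$. The first two lines converge to the window $[0,j]$ of $(a_i)$, which we normalize by fixing $\eta_0$. The last two converge to the window $[p,q]$ of $(u_i)$ with one normalization:

- if $p=j$, the coefficient of $u_p$ equals $\eta_j$;
- if $p=j+1$, then $u_{p+1}^T\xi=-a_{j+2}^Tx$.

Both given solutions are good, so the second can be scaled to meet this condition. The limit Jacobian is block triangular with nonsingular diagonal blocks. Persistence gives a regular solution for large $T$.

The ratio of the norms of the two parts of $\hat x$ has order $T^{-E(s)}$, and $s$ determines $(j,p)$. For equal $(j,p)$ and $q$, the limiting directions of the two parts identify the pair. Thus the solutions are distinct. □

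**THEOREM 4.7** *For every $k\ge0$ there is a sequence in $R^{5k+1}$ whose windows $[0,q]$, $q\geq0$, have together at least $33^k$ good solutions.*

*Proof.* For $k=0$, take $a_i=1$ and the window $[0,0]$.

Suppose $33^k$ good solutions are given, and join the sequence with one from Lemma 4.5, with $P$ large enough. By Lemma 4.6, a solution of $[0,j]$ produces at least $32$ solutions. It produces at least $34$ if $p_0\equiv j$ or $p_0\equiv j+1\pmod4$, which holds for two of the four choices of $p_0$. By averaging, some $p_0$ gives at least $33^{k+1}$ regular solutions. Lemma 4.4 makes them good. □

### 4.3. Average curvature of the weighted central path

**THEOREM 4.8** *Let $\gamma_1\ne\gamma_2$, $k\ge1$, $n=5k+3$ and $\rho>1$, and let $w\in R^n$ be positive. For some $m<n$ there is a nonempty open set of linear programs $(A,b,c)$ whose paths (1) satisfy*

$$\mathbb EN_\rho\ge\frac1{100k}\Big(\frac{33}{32}\Big)^k,\qquad \mathbb E\mathcal K\ge\frac\pi2\Big[\frac1{100k}\Big(\frac{33}{32}\Big)^k-1\Big].$$

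*Proof.* Take the sequence of Theorem 4.7. The window $[0,0]$ has at most one solution, and regularity requires $q\le5k$. Hence some window $[0,q]$ with $1\le q\le5k$ has at least $(33^k-1)/(5k)$ good solutions. Normalize them by $a_1^Tx=1$. At least half of them have the same sign of $\eta_0$.

Let $c=\pm a_0$ with that sign, and consider the linear program with objective $c^Tx$ and equations

$$a_1^Tx=1,\qquad a_2^Tx=\dots=a_q^Tx=0 .$$

Each selected solution satisfies (2) with unit weights, $\epsilon=\operatorname{sgn}x$ and $\nu=1/|\eta_0|$. By Lemma 2.1, it lies on the path of an admissible sign vector. It is also a zero of $h(x)=a_{q+1}^Tx$.

These zeros are simple. Otherwise the derivative $(\dot x,\dot\eta)$ along the path would be a null vector of the Jacobian of (10), hence a multiple of $(x,-r\eta)$. Since $a_1^T\dot x=0$, this multiple would be zero, contradicting $\dot\eta_0\ne0$.

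Thus $h$ has at least $(33^k-1)/(10k)$ sign changes on all the paths together. Lemma 2.4(ii) and (iii) give a linear program in $5k+3$ variables, with the prescribed weights, for which

$$\mathbb EN_\rho\ge\frac{33^k-1}{80k\,32^k}\ge\frac1{100k}\Big(\frac{33}{32}\Big)^k .$$

The zigzags are defined by finitely many strict inequalities at nonsingular solutions of (2). They therefore survive small changes of $(A,b,c)$, and so does admissibility by Lemma 2.1(ii). Lemma 2.2 gives the curvature bound. □

The set of data is open, so it contains instances in general position, as assumed in [8]. Conditioning on admissibility can only increase the two expectations.

## 5. Conclusions

Among the paths (1), a polynomial bound on the average total curvature holds exactly when $\gamma_1=\gamma_2$. This is true both for linear and for convex quadratic programs. Hence the convergence results of [1] for $\gamma_1<\gamma_2$ cannot be strengthened to bounds polynomial in $n$ on the curvature, or on the number of segments needed to follow the path, even on average. Taking the exponents close together does not help, since the bound of Theorem 4.8 does not depend on them.

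The examples use data of widely different magnitudes, so they do not exclude bounds that depend on a condition number or on the input length. For linear programs we have treated only power kernels and only the expectation. We leave open whether Theorem 3.3(i) and Corollary 3.4 remain true when $Q=0$.
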